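# A superlinearly convergent active-set method for bound constrained minimization of $C^1$ subanalytic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The active-set model algorithm of Burdakov, Martínez and Pilotta is supplemented with a sufficient decrease test and a multipoint extrapolation phase. The resulting method is deterministic and uses only exact function values and gradients. For every continuously differentiable function on a bounded box, all its limit points are stationary. If the function is also subanalytic, then either the method stops at a stationary point, or its iterates settle on one face and converge to a stationary point with R-order greater than one. Accuracy $\varepsilon$ then costs $O(\log\log(1/\varepsilon))$ evaluations. The limit may be degenerate or nonisolated, second derivatives need not exist there, and the Łojasiewicz exponent is arbitrary. The estimate is asymptotic: the order and the constants depend on the function and on the run. No deterministic method using the same information achieves $o(\log\log(1/\varepsilon))$ on all analytic functions.

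**Keywords:** box constraints, active set methods, degeneracy, subanalytic functions, multipoint extrapolation, global convergence, superlinear convergence.

## 1 Introduction

Let $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$, where $\ell,u\in\mathbb R^n$ and $\ell<u$, and let $f$ be continuously differentiable on a neighborhood of $\Omega$. We study how fast a stationary point of the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega \tag{1}$$

can be approached when no regularity is assumed at that point. Cost is measured in *evaluations*, each of which gives $f$ and $\nabla f$ at one point of $\Omega$.

Burdakov, Martínez and Pilotta [8] proposed a model algorithm that works inside a face of the box and leaves it along the chopped gradient of [16]. Their main theorem states that, if $\nabla f$ is Lipschitz continuous, all limit points are stationary. It gives neither convergence of the sequence nor a rate. Their second theorem states that the iterates settle on one face if all stationary points are nondegenerate. Related methods were developed in [5]. A recent one reaches accuracy $\varepsilon$ in $O(n\varepsilon^{-2})$ evaluations when the gradient is Lipschitz continuous [4].

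Stronger conclusions have been obtained in two ways. The first is to assume the strong second-order sufficient condition. It yields a final phase without restarts [17] and superlinear convergence of Newton's method [18], even at degenerate points.

The second is to assume that $f$ is subanalytic. This class contains analytic functions, semialgebraic functions, and augmented Lagrangians of problems with analytic data. It guarantees a Łojasiewicz inequality with some exponent $\vartheta<1$ [6], and hence convergence of the whole sequence for many descent methods [2]. However, for $\vartheta>1/2$ the standard rate is only $O(k^{-(1-\vartheta)/(2\vartheta-1)})$ [1]. Faster rates are known on subclasses. Cubic regularization is superlinear if the Hessian is Lipschitz continuous and $\vartheta<2/3$ [24]. Models of higher degree give fast rates for larger exponents but require derivatives of higher order [20]. An adaptive gradient method converges nearly linearly for smooth functions with fourth-order growth [11].

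None of these fast rates applies, for example, to

$$f(x)=\max\{0,x_2-x_1^2\}^2+2\max\{0,x_1^2-x_2\}^2+x_1^{10}.$$

This function has a Lipschitz gradient, but at its minimizer it has no Hessian and $\vartheta\ge 9/10$. We know of no earlier method that has been proved to converge even linearly for all $C^1$ subanalytic functions.

We modify the algorithm of [8] and prove the following.

- For every $C^1$ function, all limit points are stationary (Theorem 2.1). If the gradient is Lipschitz continuous, the bound $O(n\varepsilon^{-2})$ holds (Theorem 5.1).
- For every $C^1$ subanalytic function and every starting point, the method either stops at a stationary point or converges to one with R-order greater than one. Its final iterations stay on one face and cost at most $2n+3$ evaluations each (Theorem 4.1). This is the main result.
- The resulting order $\log\log(1/\varepsilon)$ is optimal among deterministic methods, already for analytic functions (Theorem 5.2).

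The added phase follows a curve of stationary points of $f(x)+\frac12t^q\|x-a\|^2$ as $t\to0$. For generic $a$ and suitable $q$, this curve is analytic at $t=0$, and Newton's method converges within a distance $t^K$ of it, for some $K$. Extrapolation through sufficiently many earlier points lands in this thin region even when $t$ decreases superlinearly. The method finds adequate parameters by trial.

Several of these ideas are borrowed. Extrapolation along penalty trajectories goes back to [15]. Reparametrization by a fractional power is used in the power series endgame for singular analytic systems [19], which is the closest precursor of our method, and in the study of central paths [3, 21]. Generic regularity of perturbed problems is the principle behind [10, 14]. What we add is a globally convergent first-order method that is provably superlinear on the whole $C^1$ subanalytic class, with no formula for $f$ and no knowledge of its exponents.

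We assume exact arithmetic, and we give no bound on the time at which the fast phase begins. Thus there is no conflict with the worst-case lower bounds over smoothness classes, which are powers of $1/\varepsilon$ [22, 23].

Section 2 presents the main algorithm and its global convergence. Section 3 describes the extrapolation procedure. The main result is proved in Section 4. Section 5 deals with cost, and Section 6 contains conclusions.

## 2 Main algorithm and global convergence

A *face* $F$ of $\Omega$ is obtained by fixing some coordinates at one of their bounds and keeping the other, *free*, coordinates strictly between their bounds. Its closure is $\bar F$ and its affine hull is $[F]$. Norms are Euclidean. We write $D$ for the diameter of $\Omega$, $w$ for the length of its shortest edge, and $\omega$ for the modulus of continuity of $\nabla f$ on $\Omega$.

Let $x\in F$. Following [8], the *internal antigradient* $g_I(x)$ agrees with $-\nabla f(x)$ in the free coordinates and is zero elsewhere. The *chopped antigradient* $g_C(x)$ agrees with $-\nabla f(x)$ in those fixed coordinates where $-\nabla f(x)$ points into the box, and is zero elsewhere. These two vectors are orthogonal. Their sum $g_P(x)$ is the projection of $-\nabla f(x)$ on the cone of feasible directions, and this cone depends only on $F$.

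A point is *stationary* if $g_P(x)=0$. A stationary point is *degenerate* if $\partial_if(x)=0$ for some fixed coordinate $i$. If $y^k\to y$ and $g_P(y^k)\to0$, then $y$ is stationary [9].

Our basic iteration is that of [8], with one change. Instead of assuming convergence properties of the method used inside a face, we test its trial point.

**Algorithm 2.1.** Fix $\eta,\theta\in(0,1)$, $\gamma>0$, $0<\tau_{\min}\le\tau_{\max}$ and $0<\beta_{\min}\le\beta_{\max}<1$. Given a nonstationary point $x$ in a face $F$, a point $\hat x$ is returned as follows.

**Step 1.** If $\|g_C(x)\|\ge\eta\|g_P(x)\|$, set $d=g_C(x)$ and go to Step 3. Otherwise set $d=g_I(x)$.

**Step 2** (optional). Compute any $y\in\bar F$, using a bounded number of evaluations. Return $\hat x=y$ if
$$f(y)\le f(x)-\gamma\max\{\|g_P(x)\|,\|y-x\|\}^2.$$

**Step 3.** Let $\alpha_{\max}=\max\{\alpha\mid x+\alpha d\in\Omega\}$. Start from $\alpha=\min\{\tau,\alpha_{\max}\}$ with $\tau\in[\tau_{\min},\tau_{\max}]$. Replace $\alpha$ by a number in $[\beta_{\min}\alpha,\beta_{\max}\alpha]$ until
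$$f(x+\alpha d)\le f(x)-\theta\alpha\|d\|^2. \tag{2}$$
Return $\hat x=x+\alpha d$.

For instance, $y$ may come from the limited-memory secant model of [8]. We call the iteration *blocked* if $\hat x\in\bar F\setminus F$. A blocked iteration lowers the dimension of the face, so at most $n$ of them occur in a row.

**Lemma 2.1.** *Algorithm 2.1 terminates with $f(\hat x)<f(x)$. There are $c_0>0$ and a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ such that*
$$f(x)-f(\hat x)\ge c_0\|\hat x-x\|^2 \tag{3}$$
*and, if the iteration is not blocked,*
$$f(x)-f(\hat x)\ge\psi(\|g_P(x)\|). \tag{4}$$
*If $\nabla f$ has a Lipschitz constant $L>0$, the number of evaluations is bounded, and there is $c_1>0$ with $\psi(s)\ge c_1s^2$ for $s\le1$.*

**Proof.** Put $s=\|g_P(x)\|$ and $\sigma=\min\{\eta,\sqrt{1-\eta^2}\}$. Then $\|d\|\ge\sigma s$, $\langle\nabla f(x),d\rangle=-\|d\|^2$ and $\alpha_{\max}>0$. By the mean value theorem, (2) holds whenever $\omega(\alpha\|d\|)\le(1-\theta)\|d\|$. Hence the search terminates. Since $\alpha\le\tau_{\max}$, (3) holds with $c_0=\min\{\gamma,\theta/\tau_{\max}\}$.

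Let $r(s)>0$ be the largest $r\le w$ with $\omega(r)\le(1-\theta)\sigma s$. If $\alpha$ was reduced, the step has length at least $\beta_{\min}r(s)$. If $\alpha=\tau$, it has length at least $\tau_{\min}\sigma s$. If $\alpha=\alpha_{\max}$ and $d=g_C(x)$, some coordinate moves from one bound to the other, so the length is at least $w$. If $\alpha=\alpha_{\max}$ and $d=g_I(x)$, the iteration is blocked. Thus (4) holds with
$$\psi(s)=\min\{\gamma s^2,\ \theta\tau_{\min}\sigma^2s^2,\ \theta\beta_{\min}\sigma s\,r(s)\}.$$
In the Lipschitz case, $r(s)\ge\min\{w,(1-\theta)\sigma s/L\}$, and (2) holds once $\alpha\le(1-\theta)/L$. ∎

Since $f$ is bounded below, repeated use of Algorithm 2.1 reaches, for any $\varepsilon>0$, either a stationary point or a point with $\|g_P\|\le\varepsilon$ at which the iteration is not blocked.

The main algorithm works in cycles $j=1,2,\dots$. Cycle $j$ has a *memory* $m=m_j\in\{1,\dots,j\}$ and uses the numbers
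$$\varepsilon_j=2^{-j},\qquad t_0=\varepsilon_j^{1/(2m)},\qquad t_{i+1}=t_i^{1+1/m}. \tag{5}$$
It calls a *path procedure*, which is asked successively for points $z^0,z^1,\ldots\in\Omega$. Each request ends after finitely many operations, with a point or with a report of failure. For $i\ge1$, the delivered points must satisfy:

- **Q1.** $z^i$ lies in the same face as $z^0$, and $g_C(z^i)=0$.
- **Q2.** $\|g_P(z^i)\|\le\sqrt{t_i}$.
- **Q3.** $\|z^i-z^{i-1}\|\le\sqrt{t_{i-1}}$.

Below, to *accept* a point means to make it $x^{k+1}$ and to increase $k$ by one.

**Algorithm 2.2.** Given $x^0\in\Omega$, set $k=0$ and $j=1$. Stop as soon as an iterate is stationary.

**Step 1.** Compute $\hat x$ from $x^k$ by Algorithm 2.1. If the iteration is blocked or $\|g_P(x^k)\|>\varepsilon_j$, accept $\hat x$ and repeat Step 1.

**Step 2.** Set $\Delta=f(x^k)-f(\hat x)$, and let $i\ge1$ be the first index with $\sqrt{t_i}\le\min\{\Delta/2,\varepsilon_j\}$. Start the path procedure at $\hat x$ and request $z^0,\dots,z^i$. If it fails, or if $f(z^i)>f(\hat x)+\Delta/2$, accept $\hat x$ and go to Step 4. Otherwise accept $z^i$.

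**Step 3.** Request $z^{i+1}$. If it is delivered and $f(z^{i+1})<f(z^i)$, accept it, increase $i$ by one and repeat Step 3.

**Step 4.** Increase $j$ by one and go to Step 1.

**Theorem 2.1.** *For every continuously differentiable $f$, Algorithm 2.2 is well defined and $f(x^k)$ decreases strictly. If the algorithm does not stop, all limit points of $\{x^k\}$ are stationary.*

**Proof.** The first assertion follows from Lemma 2.1 and the acceptance rules. If the sequence is infinite, then $f(x^k)-f(x^{k+1})\to0$.

Let $\mathcal K$ be the set of indices $k$ for which $x^{k+1}$ does not come from a blocked iteration at Step 1, and let $k\in\mathcal K$. If $x^{k+1}$ is accepted at Step 1 or 2, then (4) gives
$$f(x^k)-f(x^{k+1})\ge\tfrac12\psi(\|g_P(x^k)\|).$$
If it is accepted at Step 3, then $x^k=z^i$ and $\|g_P(x^k)\|\le\sqrt{t_i}\le\varepsilon_j$. Along such indices, either $j\to\infty$, or $j$ is eventually constant and $i\to\infty$. Therefore $g_P(x^k)\to0$ along $\mathcal K$.

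For arbitrary $k$, let $k'$ be the first index in $\mathcal K$ with $k'\ge k$. Then $k'\le k+n$, and (3) gives $\|x^{k'}-x^k\|\to0$. So every limit point is also a limit point along $\mathcal K$, and is stationary. ∎

The rate of convergence is decided by whether the number of cycles is finite.

**Theorem 2.2.** *Suppose that Algorithm 2.2 does not stop and performs finitely many cycles. Let $m$ be the memory of the last one. Then there is a face $F$ such that $x^k\in F$ and $g_C(x^k)=0$ for all large $k$. The iterates converge to a stationary point $x^*\in\bar F$, and for some $C,c>0$,*
$$\|x^k-x^*\|+\|g_P(x^k)\|\le C\exp\big(-c(1+1/m)^k\big). \tag{6}$$
*If $x^*$ is nondegenerate, then $x^*\in F$.*

**Proof.** By the remark after Lemma 2.1, Step 1 is not repeated forever. Hence Step 3 is, and there is an integer $k_0$ with $x^k=z^{k-k_0}$ for all large $k$. The first assertion follows from Q1.

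Since $t_{l+1}/t_l\le t_0^{1/m}<1$, property Q3 shows that $z^i$ converges to a point $x^*\in\bar F$, with
$$\|z^i-x^*\|\le\sum_{l\ge i}\sqrt{t_l}\le\frac{\sqrt{t_i}}{1-t_0^{1/(2m)}}.$$
Together with Q2 and $t_i=t_0^{(1+1/m)^i}$, this proves (6) and the stationarity of $x^*$. Finally, Q2 gives $\partial_lf(x^*)=0$ for each free coordinate $l$ of $F$. If $x^*$ is nondegenerate, none of these coordinates is at a bound. ∎

## 3 Multipoint extrapolation within a face

Let $A$ be a nonempty finite or countable subset of the interior of $\Omega$. Fix a sequence of triples $(a_j,q_j,m_j)$, with $m_j\le j$, that runs through $A\times\{1,2,\dots\}^2$ and takes each value infinitely often. In cycle $j$ we write $(a,q,m)$ for the current triple and put
$$f_t(x)=f(x)+\tfrac12t^q\|x-a\|^2.$$
The vector $g_P$ computed for $f_t$ is denoted by $g_P^t$.

We first define a corrector on a face $F$. Let $G$ be the gradient of $f_t$ with respect to the free coordinates, and let $h=t^m$. Given $x\in F$, form the matrix with columns $(G(x+he_l)-G(x))/h$, where $e_l$ runs over the unit vectors of the free coordinates. Let $B$ be the symmetric matrix with the same lower triangle. This is the multipoint symmetric secant matrix of [8] for the steps $he_l$.

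A *secant step* adds $-B^{-1}G(x)$ to the free coordinates of $x$. We denote by $N_t(x)$ the result of two successive secant steps. If $F$ is a vertex, $N_t(x)=x$.

**Algorithm 3.1** (path procedure).

**Step 1.** Starting from $\hat x$, apply Algorithm 2.1 repeatedly to $f_{t_0}$ until a point $z^0$ with $\|g_P^{t_0}(z^0)\|\le\varepsilon_j$ is reached. Deliver $z^0$, let $F$ be its face, and set $i=1$.

**Step 2.** If $i<m$, divide $[t_i,t_{i-1}]$ into $\lceil(t_{i-1}-t_i)/t_i^m\rceil$ equal intervals. Starting from $z=z^{i-1}$, replace $z$ by $N_s(z)$ for each left endpoint $s$, in decreasing order. Call the result $z^i$.

**Step 3.** If $i\ge m$, let $\pi$ be the vector polynomial of degree less than $m$ with $\pi(t_l)=z^l$ for $i-m\le l\le i-1$. Set $z^i=N_{t_i}(\pi(t_i))$.

**Step 4.** If Q1–Q3 hold, deliver $z^i$, increase $i$ by one and, at the next request, go to Step 2. Otherwise report failure.

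Failure is also reported if the corrector meets a singular matrix or a point outside $F$. For $i\ge m$, computing and testing $z^i$ takes at most $2n+3$ evaluations.

We now describe a situation in which failure cannot occur. Call the pair $(a,q)$ *regular* if there are $K\ge1$, $\bar t\in(0,1)$ and finitely many $C^\infty$ curves $\xi:[0,\bar t]\to\Omega$, each with an associated face $F_\xi$, such that the following hold for $0<t\le\bar t$ and $\rho=t^K$.

- **R1.** Each $\xi(t)$ lies in $F_\xi$ and is stationary for $f_t$. The ball $U_\xi(t)=\{x\in[F_\xi]\mid\|x-\xi(t)\|\le\rho\}$ is contained in $F_\xi$. Unless $F_\xi$ is a vertex, the restriction of $f_t$ to $F_\xi$ is $C^2$ near this ball, and its Hessian $H$ satisfies
$$\|H(x)^{-1}\|\le1/\rho,\qquad\|H(x)-H(y)\|\le\|x-y\|/\rho\qquad\text{for }x,y\in U_\xi(t).$$
- **R2.** If $z\in\Omega$ and $\|g_P^t(z)\|\le\rho$, then, for one of the curves, $z\in F_\xi$ and $\|z-\xi(t)\|\le\|g_P^t(z)\|/\rho$.

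**Lemma 3.1.** *Suppose that $\omega(r)=O(r^\nu)$ for some $\nu>0$, that $(a,q)$ is regular, and that $m>\max\{30K,q/\nu\}$. In every sufficiently late cycle with the triple $(a,q,m)$, and for every $\hat x$, Algorithm 3.1 never fails. Moreover, for one of the curves $\xi$,*
$$z^i\in F_\xi\quad\text{and}\quad\|z^i-\xi(t_i)\|\le t_i^m\qquad\text{for all }i\ge0. \tag{7}$$

**Proof.** The triple is fixed, so $t_0\to0$ as $j\to\infty$. In this proof, $C$ denotes constants independent of $i$, $j$ and $\hat x$, and all inequalities are asserted for $t_0$ small enough. In particular, $t_0\le\bar t$ and $t_0^{1/m}\le1/2$.

Since $\varepsilon_j=t_0^{2m}\le t_0^K$, property R2 gives a curve $\xi$ with $F=F_\xi$ and $\|z^0-\xi(t_0)\|\le t_0^{2m-K}\le t_0^m$. This is (7) for $i=0$.

*The corrector.* We claim that, for $0<t\le t_0$ and $x\in[F]$,
$$\|x-\xi(t)\|\le t^{m/3}\quad\Longrightarrow\quad N_t(x)\text{ is defined, lies in }F,\text{ and }\|N_t(x)-\xi(t)\|\le t^m. \tag{8}$$
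This is trivial for a vertex. Otherwise put $\delta=\|x-\xi(t)\|$. We have $\delta+h\le\rho$, so all points used in a secant step lie in $U_\xi(t)$. By R1 and the symmetry of $H(x)$, each entry of $B-H(x)$ has modulus at most $h/(2\rho)$. Hence $\|B-H(x)\|\le nh/(2\rho)$. Since $nh\le\rho^2$, the matrix $B$ is invertible and $\|B^{-1}\|\le2/\rho$.

Using $G(\xi(t))=0$, we find that the distance to $\xi(t)$ after the step is at most
$$\frac2\rho\left(\frac{nh}{2\rho}\,\delta+\frac{\delta^2}{2\rho}\right)=t^{-2K}(nt^m+\delta)\,\delta.$$
Since $m>30K$, the distance is at most $2t^{2m/3-2K}\le t^{3m/5}$ after one step, and at most $2t^{6m/5-2K}\le t^m$ after two. This proves (8).

*The predictor.* Assume (7) for all indices below $i$. If $i<m$, let $s<s'$ be consecutive division points at Step 2, so that $s'-s\le s^m$ and $s'\le2s$. Then $\|z-\xi(s')\|\le(s')^m$ implies $\|z-\xi(s)\|\le Cs^m\le s^{m/3}$. Repeated use of (8) gives (7) for $i$.

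Let $i\ge m$. Distinct nodes satisfy $|t_r-t_l|\ge t_r/2$. So the Lagrange weight of the node $t_l$ at the point $t_i$ has modulus
$$\prod_{r\ne l}\frac{t_r-t_i}{|t_r-t_l|}\le2^{m-1}.$$
The errors in the data therefore contribute at most $m2^{m-1}t_{i-m}^m$ to $\|\pi(t_i)-\xi(t_i)\|$. The interpolation error for $\xi$ itself is at most $C\prod_l(t_l-t_i)\le Ct_{i-m}^m$. Since $(1+1/m)^m<2.8$, we have $t_{i-m}\le t_i^{1/2.8}$, and so
$$\|\pi(t_i)-\xi(t_i)\|\le Ct_i^{m/2.8}\le t_i^{m/3}.$$
Also $\pi(t_i)\in[F]$, because the weights add up to one. Now (8) gives (7) for $i$.

*The tests.* By (7), $\|z^i-z^{i-1}\|\le Ct_{i-1}$, which gives Q3. Next,
$$\|\nabla f(z^i)-\nabla f(\xi(t_i))\|\le Ct_i^{m\nu}. \tag{9}$$
The points $z^i$ and $\xi(t_i)$ have the same cone of feasible directions, and $g_P^{t_i}(\xi(t_i))=0$. Projection on that cone is nonexpansive, so $\|g_P(z^i)\|\le Dt_i^q+Ct_i^{m\nu}$. Since $m\nu>q\ge1$, this gives Q2.

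If coordinate $l$ is fixed at its lower bound on $F$, the stationarity of $\xi(t_i)$ gives $\partial_lf(\xi(t_i))\ge t_i^q(a_l-\ell_l)$. As $a$ is interior and $m\nu>q$, (9) yields $\partial_lf(z^i)>0$. Upper bounds are symmetric. Thus $g_C(z^i)=0$, and Q1 holds. ∎

## 4 Superlinear convergence for subanalytic functions

In this section $f$ is also *subanalytic on $\Omega$*, that is, the graph of its restriction to $\Omega$ is a subanalytic subset of $\mathbb R^{n+1}$. Being compact, this graph is globally subanalytic. We call globally subanalytic sets and maps *definable*, and use the following facts [12, 13].

- **S1.** Semialgebraic sets are definable. So is every set described from definable sets by a first-order formula over the reals. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **S2.** A definable set is a finite union of connected $C^1$ submanifolds. Its dimension does not increase under definable maps or under closure.
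- **S3.** A definable function on an open subset of $\mathbb R^d$ is $C^3$ outside a relatively closed definable set of dimension less than $d$.
- **S4.** If a definable subset of $(0,\lambda_0)\times\mathbb R^n$ has finite fibers over $(0,\lambda_0)$, then, after $\lambda_0$ is reduced, it is a finite union of graphs of definable maps on $(0,\lambda_0)$.
- **S5** (Puiseux expansion). If $\varphi:(0,\lambda_0)\to\mathbb R$ is definable, there are integers $q\ge1$ and $p\ge0$ such that $t^p\varphi(t^q)$ extends analytically to $t=0$. If $\varphi$ is bounded, one can take $p=0$.

By S1, the maps $\nabla f$, $g_P$ and $\omega$ are definable. Since $\omega(r)\to0$ as $r\to0$, S5 gives $\omega(r)=O(r^\nu)$ for some $\nu>0$.

The set $V$ of values of $f$ at stationary points is finite. Indeed, by S2 the stationary points in a face form finitely many connected manifolds, and the derivative of $f$ vanishes along each of them.

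**Lemma 4.1.** *There is a nowhere dense set $E\subset\mathbb R^n$ of measure zero with the following property. For each $a\notin E$ there is $q$ such that $(a,q)$ is regular, with definable curves, and, for $0<t\le\bar t$:*

- **R3.** *For each $v\in V$, the sign of $f-v$ (positive, negative or zero) is constant on each ball $U_\xi(t)$.*

**Proof.** For a face $F$ of positive dimension, let $\Sigma_F$ be the union of the exceptional set given by S3 for $f|_F$ and the relative boundaries in $F$ of the sets $\{x\in F\mid f(x)=v\}$, $v\in V$. These boundaries are definable and have empty relative interior. Thus $\Sigma_F$ is definable, closed in $F$, and of dimension less than $\dim F$. For a vertex put $\Sigma_F=\emptyset$. On a connected subset of $F\setminus\Sigma_F$, each $f-v$ has constant sign.

*Choice of $a$.* Call $(\lambda,a)$, with $\lambda>0$, *bad* if $f+\frac\lambda2\|\cdot-a\|^2$ has a stationary point $x$, lying in a face $F$, such that one of the following holds:

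1. $x\in\Sigma_F$;
2. $x\notin\Sigma_F$, and the Hessian of this function on $F$ is singular at $x$;
3. $x$ is degenerate for this function.

Fix $\lambda$ and $F$. Let $J$ be the set of free coordinates, and put $\Phi(x)=x+\nabla f(x)/\lambda$. Stationarity implies $a_J=\Phi_J(x)$.

In case 1, $a_J$ belongs to $\Phi_J(\Sigma_F)$, whose dimension is less than $|J|$. In case 2, $a_J$ is a critical value of the $C^2$ map $\Phi_J:F\setminus\Sigma_F\to\mathbb R^J$, and these values form a null set by Sard's theorem. In case 3, there is $l\notin J$ such that $(a_J,a_l)$ belongs to $(\Phi_J,\Phi_l)(F)$, a subset of $\mathbb R^{|J|+1}$ of dimension at most $|J|$. So, for each $\lambda$, the bad values of $a$ form a null set.

The set of bad pairs is definable, hence measurable. Let $E$ consist of those $a$ whose bad values of $\lambda$ contain an open interval. It is definable, and it is null by Fubini's theorem. By S2 its closure has dimension less than $n$, so it is nowhere dense. Fix $a\notin E$. By S1, only finitely many $\lambda$ are bad, so some interval $(0,\lambda_0)$ contains none.

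*The curves.* For $\lambda<\lambda_0$, the inverse function theorem shows that each stationary point of $f+\frac\lambda2\|\cdot-a\|^2$ is isolated among those in its face. By S2 there are finitely many. By S4 they are the values of finitely many definable maps $x(\lambda)$. After reducing $\lambda_0$, each map stays in one face, by S1. By S5 there is a common $q$ such that all the curves $\xi(t)=x(t^q)$ extend analytically to an interval $[0,\bar t]$.

*The radius.* Fix $t\in(0,\bar t]$, and regard $\rho$ in R1 and R2 as a free parameter. Cases 1 and 2 are excluded. So, for all small $\rho$, R1 holds and $U_\xi(t)\cap\Sigma_{F_\xi}=\emptyset$ for every curve.

Suppose that R2 fails for $\rho=1/k$, $k=1,2,\dots$, at points $y^k$. Then $g_P^t(y^k)\to0$, so a subsequence converges to a stationary point $\xi(t)$ of $f_t$. We pass to this subsequence. The coordinates that are free at $\xi(t)$ are eventually free at $y^k$. In each fixed coordinate, the partial derivative of $f_t$ at $\xi(t)$ is nonzero, since case 3 is excluded. That coordinate of $y^k$ must eventually be at the same bound, for otherwise $g_P^t(y^k)$ would not tend to zero.

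Hence $y^k\in F_\xi$ for large $k$. The nonsingular Hessian then gives $\|y^k-\xi(t)\|\le C\|g_P^t(y^k)\|$ for a constant $C$; this is trivial if $F_\xi$ is a vertex. For large $k>C$ this contradicts the choice of $y^k$.

Thus, for each $t$, some $\rho\in(0,1]$ satisfies R1, R2 and $U_\xi(t)\cap\Sigma_{F_\xi}=\emptyset$ for all curves. These conditions persist when $\rho$ decreases, and they are first-order conditions on $(t,\rho)$. The supremum $\rho(t)$ of the admissible values is therefore a positive definable function. By S5, there is $K\ge1$ with $\rho(t)>t^K$ for all small $t$. Reducing $\bar t$ gives R1 and R2 with $\rho=t^K$. Property R3 follows because the balls are connected and avoid $\Sigma_{F_\xi}$. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $f$ be continuously differentiable and subanalytic on $\Omega$, and let $A$ be dense in $\Omega$. Run Algorithm 2.2 with Algorithm 3.1, from any $x^0\in\Omega$ and with any admissible choices in Algorithm 2.1. Then either the algorithm stops at a stationary point, or there are an integer $m\ge1$, a face $F$ and a stationary point $x^*\in\bar F$ such that:*

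*(a) $x^k\in F$ and $g_C(x^k)=0$ for all large $k$;*

*(b) the whole sequence converges to $x^*$ with R-order at least $1+1/m$, in the sense of (6);*

*(c) there is $N_0$ such that, for every $\varepsilon\in(0,1/2]$, an iterate with $\|x^k-x^*\|+\|g_P(x^k)\|\le\varepsilon$ is obtained within*
$$N_0+m(2n+3)\log_2\log_2(1/\varepsilon)$$
*evaluations.*

*The numbers $m$ and $N_0$, and the constants in (6), depend on $f$ and on the run.*

**Proof.** Assume that the algorithm does not stop, and let $f^*=\lim f(x^k)$. By Theorem 2.1, $f^*\in V$ and $f(x^k)>f^*$ for all $k$. Suppose, for a contradiction, that there are infinitely many cycles.

Choose $a\in A\setminus E$, and take $q$, $K$ and the curves from Lemma 4.1. For each curve put $\varphi_\xi(t)=f(\xi(t))-f(\xi(0))$. By S5, either $\varphi_\xi$ vanishes near $0$, or
$$\varphi_\xi(t)=(b_\xi+o(1))\,t^{p_\xi}\qquad\text{with } b_\xi\ne0,\ p_\xi>0. \tag{10}$$
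Fix an integer $m$ larger than $30K$, $q/\nu$ and all the exponents $p_\xi$.

Consider a late cycle $j$ with the triple $(a,q,m)$, and let $x^k$ be the iterate at which it enters Step 2 of Algorithm 2.2. By Lemma 3.1, the path procedure does not fail, and (7) holds for some curve $\xi$. Since $f$ is Lipschitz continuous on $\Omega$,
$$|f(z^l)-f(\xi(t_l))|\le Ct_l^m,\qquad|f(z^l)-f(\xi(0))|\le Ct_l\qquad(l\ge0), \tag{11}$$
with $C$ independent of $j$ and $l$. We show that this cycle never ends if $j$ is large enough.

First, Step 1 of Algorithm 3.1 does not increase $f_{t_0}$. Hence
$$f(\xi(0))\le f_{t_0}(z^0)+Ct_0\le f_{t_0}(\hat x)+Ct_0\le f(x^k)+\tfrac12D^2t_0^q+Ct_0.$$
Each cycle produces at least one iterate, so the right-hand side tends to $f^*$ as $j\to\infty$. There are only finitely many curves. Consequently, for large $j$,
$$f(\xi(0))\le f^*. \tag{12}$$

Second, the point $z^i$ examined at Step 2 of Algorithm 2.2 is accepted. Otherwise $\hat x$ would be an iterate, so that $f^*<f(\hat x)$. Then (11) and (12) would give
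$$f(z^i)\le f^*+Ct_i\le f(\hat x)+\sqrt{t_i}\le f(\hat x)+\Delta/2,$$
which is the condition for accepting $z^i$.

Third, $z^i$ is now an iterate, so $f(z^i)>f^*$. By (7), $z^i\in U_\xi(t_i)$. Property R3 and (12) give
$$f(\xi(t_i))>f^*\ge f(\xi(0)).$$
For large $j$, this forces (10) to hold with $b=b_\xi>0$. Write $p=p_\xi$. Since $m>p$, (10) and (11) yield
$$\tfrac12\,b\,t_l^p\le f(z^l)-f(\xi(0))\le2\,b\,t_l^p\qquad\text{for all }l\ge0.$$
Moreover, $(t_{l+1}/t_l)^p\le t_0^{p/m}<1/4$ for large $j$. Thus $f(z^{l+1})<f(z^l)$ for every $l$, and Step 3 of Algorithm 2.2 is repeated forever. This is the desired contradiction.

So the number of cycles is finite. Let $m$ now denote the memory of the last one. Theorem 2.2 gives (a) and (b). All but finitely many iterations cost at most $2n+3$ evaluations. Since $(1+1/m)^m\ge2$, the right-hand side of (6) is at most $\varepsilon$ once $k\ge m\log_2\log_2(1/\varepsilon)+k_1$, with $k_1$ independent of $\varepsilon$. This proves (c). ∎

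The proof uses only that $A\not\subset E$. Hence the theorem also holds, with probability one, when $A$ consists of a single point drawn uniformly from $\Omega$. By (a), the test of [8] for leaving a face is eventually never met, whether or not $x^*$ is degenerate.

## 5 Cost of the method

### 5.1 A worst-case bound without subanalyticity

The extrapolation phase preserves the order of the bound for Lipschitz gradients in [4].

**Theorem 5.1.** *Let $\nabla f$ have Lipschitz constant $L$ on $\Omega$, and let $0<\varepsilon\le1/2$. Algorithm 2.2 with Algorithm 3.1 produces an iterate with $\|g_P(x^k)\|\le\varepsilon$ within $Cn\varepsilon^{-2}$ evaluations. Here $C$ depends only on $L$, $f(x^0)-\min_\Omega f$, $D$, $w$ and the parameters of Algorithm 2.1, including the bound in its Step 2.*

**Proof.** We count the evaluations made before such an iterate appears. Each unblocked iteration at Step 1 of Algorithm 2.2 leads to a decrease of at least $c_1\varepsilon^2/2$, and blocked iterations come in runs of at most $n$. So this step costs $O(n\varepsilon^{-2})$ in total.

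Cycle $j$ calls Algorithm 3.1 only if $\varepsilon_j>\varepsilon$, that is, only if $j<M:=\log_2(1/\varepsilon)$. The gradient of $f_{t_0}$ has Lipschitz constant $L+1$, and
$$f_{t_0}(\hat x)-\min_\Omega f_{t_0}\le f(x^0)-\min_\Omega f+D^2/2.$$
By Lemma 2.1, computing $z^0$ costs $O(n\varepsilon_j^{-2})$. Step 2 of Algorithm 3.1 calls the corrector at most $m+t_m^{-m}\le j+\varepsilon_j^{-1.4}$ times in the cycle, which also costs $O(n\varepsilon_j^{-2})$. The sum over $j<M$ is $O(n\varepsilon^{-2})$.

Finally, let $i^*\ge1$ be the first index with $\sqrt{t_{i^*}}\le\min\{c_1\varepsilon^2/2,\varepsilon\}$. Since $\Delta\ge c_1\varepsilon^2$, the cycle either ends without requesting a later point or accepts $z^{i^*}$, for which $\|g_P\|\le\varepsilon$. From (5) and $m\le j$ we get $\log_2(1/t_i)\ge2^{i/m-1}$, so $i^*=O(M^2)$. The remaining work therefore costs $O(nM^3)=O(n\varepsilon^{-2})$. ∎

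### 5.2 A lower bound

The double logarithm in Theorem 4.1 cannot be improved. The following argument is of the type used for root finding in [7].

**Theorem 5.2.** *Let a deterministic method choose points $y^1,y^2,\ldots\in\Omega=[0,1]^n$, each from the values and gradients at the preceding ones. There is a function $f$, convex on $\Omega$ and analytic near it, such that $\|g_P(y^N)\|\ge2^{-3^{N+1}}$ for all $N$. Thus $\|g_P(y^N)\|\le\varepsilon<1$ implies $N\ge\log_3\log_2(1/\varepsilon)-1$.*

**Proof.** Put $\phi_0(s)=\frac12(s-\frac12)^2$. Given $\phi_{N-1}$, let $s_N$ be the first coordinate of the $N$th point chosen for the function $\phi_{N-1}(x_1)$. Define
$$P_N(s)=(s-s_N)\prod_{i<N}(s-s_i)^2,\qquad\phi_N=\phi_{N-1}\pm16^{-N}P_N,$$
with the plus sign exactly when $\phi_{N-1}'(s_N)\ge0$.

On the complex disc $|s-\frac12|\le\frac32$ we have $|P_N|\le4^N$, so $\phi_N$ converges to a function $\phi$ that is analytic near $[0,1]$. Let $f(x)=\phi(x_1)$. Every term after the $N$th has a double zero at $s_N$, so the method chooses the same points for $f$.

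On $[0,1]$ we have $|P_N'|\le2N$ and $|P_N''|\le4N^2$. Hence $|\phi''-1|<\frac12$ and $\phi'(0)<0<\phi'(1)$. By the choice of signs,
$$d_N:=\|g_P(y^N)\|=|\phi'(s_N)|\ge16^{-N}\prod_{i<N}(s_N-s_i)^2. \tag{13}$$

Define $b_N=16^{-N}\prod_{i<N}(b_i/4)^2$. Then $b_1=1/16$ and $b_{N+1}=b_N^3/256$, so $b_N=16\cdot2^{-8\cdot3^{N-1}}\ge2^{-3^{N+1}}$. Suppose that $N$ is the first index with $d_N<b_N$. For $i<N$ we have $d_i\ge b_i\ge2b_N$, and $|\phi''|\le2$ gives $|s_N-s_i|\ge(d_i-d_N)/2\ge b_i/4$. Then (13) yields $d_N\ge b_N$, a contradiction. ∎

### 5.3 Storage

The predictor keeps $m$ vectors, and the corrector need not store $B$. A product with $B$ can be accumulated by recomputing the difference quotients one at a time. Conjugate gradients applied to $B^2p=-BG(x)$ then give the secant step in at most $n$ iterations. In this form the extrapolation phase uses $O(mn)$ storage and produces the same points, at a cost of $O(n^2)$ evaluations per corrector call.

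## 6 Conclusions

We added a decrease test and an extrapolation phase to the active-set algorithm of [8]. Stationarity of all limit points then holds for every $C^1$ function. For $C^1$ subanalytic functions, unless the method stops at a stationary point, the iterates settle on a face and converge superlinearly, with the optimal doubly logarithmic dependence on the accuracy. The sublinear rates obtained from the Łojasiewicz inequality are therefore not an asymptotic barrier for this class.

The result is theoretical, and we have made no numerical experiments. The enumeration of parameters may delay the last cycle for a very long time, and the order $1+1/m$ may be close to one. A practical version would have to estimate $q$ and $m$ from the computed points and account for rounding errors. We do not know whether an order per evaluation that depends only on $n$ is attainable, or whether the result extends to o-minimal classes without Puiseux expansions.
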